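# Sharp Limits of Greedy Fusion in Partially Observed Dynamic Tensor Response Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Sun, Zhang and Li fit a regression with a partially observed tensor response by alternating updates that keep each factor sparse and piecewise constant. Their main theorems assert convergence from a ball of constant radius once $np\gtrsim s^{-3/2}$ up to logarithms. Here $n$ is the sample size, $p$ the observation probability and $s$ the sparsity. We show that both theorems are false as stated, and we find the correct threshold at rank one. For factors of length $d$ with $f$ pieces, it is governed by $R=f^2\log(d)/(nps^2)$. When $R$ is small, the asserted error rate holds, which lowers the required $np$ polynomially for $f\ll s^{1/4}$. When $R$ is large, an initial error of $\exp(-cR^{1/3})$ can grow to a constant and remain there, and the exponent $R^{1/3}$ is optimal. At rank two, the algorithm can oscillate forever near the truth, even with complete noiseless data and orthogonal components. Replacing the greedy fusion step by an exact projection restores the rank-one guarantee for $np\gtrsim f\log(d)/s^2$.

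## 1 Introduction

Longitudinal imaging studies and advertising platforms record one array per subject, with one mode indexed by time. Covariate effects tend to occupy few locations and to change at few points, and most entries may be missing. Zhou, Sun, Zhang and Li (2020), hereafter ZSZL, model such data with a low-rank coefficient tensor whose factors are sparse and piecewise constant. Their algorithm alternates least squares updates with an operator called Truncatefuse. This operator cuts a vector at its largest successive differences, averages between the cuts, and keeps the largest entries. Their Theorems 1 and 2 assert geometric convergence from a ball of constant radius when $np\gtrsim s^{-3/2}\log^4 d$. The number of pieces does not appear in this condition. We ask how small $np$ can really be.

Three lines of work bear on the question. The first is tensor completion. Jain and Oh (2014) and Cai et al. (2019) analyze nonconvex methods with about $d^{3/2}$ entries, and Barak and Moitra (2016) give evidence that efficient noisy completion needs that many. These works involve no fusion, and the obstruction we find persists with far more entries. The second is structured power iteration. Yuan and Zhang (2013) and Sun and Li (2017) use hard thresholding, which is an exact projection. Sun and Li (2019) use the fused lasso, a different operator to which our examples do not apply. The third and closest line concerns cosparse recovery. Giryes et al. (2014) show by a one-step example that thresholding differences can be far from a projection. They prove guarantees under near-optimal projections, observe that thresholding works well numerically, and leave its theory open. We know of no earlier result that determines when this defect is amplified under iteration and random sampling.

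We answer that question for the ZSZL algorithm. At rank one, the threshold for a basin of constant radius is
$$np\asymp f^2\log(d)/s^2 .$$
Sufficiency holds for all $d\ge s$. Necessity is proved for $d=s$ and $f\le s^{1-\gamma}$, with any fixed $\gamma>0$. Below the threshold, the worst-case amplification of the initial error is $\exp\{\Theta(R^{1/3})\}$, up to a factor polynomial in $s$. At rank two, no condition on $n$ or $p$ suffices. Our rank-two example also gives a negative answer to ZSZL's open question of whether their algorithm converges from every initial value.

The rank-one mechanism is a feedback loop. Because entries are missing, an error in one factor creates fluctuations in the next update. These fluctuations take cuts away from small true jumps, and merging many small jumps creates a larger error. The main technical difficulty is that the operator is discontinuous and the data are reused. None of our proofs uses sample splitting.

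We write $[d]=\{1,\dots,d\}$ and $\circ$ for the outer product. Other products of vectors are entrywise. We write $\|y\|$ for the Euclidean norm, $\|y\|_\infty$ for the largest absolute entry, and $\|y\|_{(k)}$ for the sum of the $k$ largest absolute entries. *Position* $a$ lies between coordinates $a$ and $a+1$. It is a *jump* of $y$ if $\nabla y_a=y_{a+1}-y_a\ne0$. A vector with $k-1$ jumps has $k$ *pieces*.

Sections 2 and 3 recall the model and the algorithm, and Section 4 states the results. Complete proofs follow in the Supplementary Materials.

## 2 Model

We consider third-order responses and one covariate $x_i\in\{-1,1\}$, as in a two-group comparison:
$$
\mathcal Y_i=x_i\sum_{k\in[r]}w_k^*\,\beta^*_{k,1}\circ\beta^*_{k,2}\circ\beta^*_{k,3}+\mathcal E_i,\qquad i\in[n].\tag{1}
$$
The factors $\beta^*_{k,j}$ are unit vectors, and $w_k^*>0$. The error entries are independent, centered and sub-Gaussian with variance proxy $\sigma^2$. The indicators $\omega_{i,a,a_2,a_3}$ of the observed entries are independent Bernoulli$(p)$ variables, independent of the errors.

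Model (1) is a special case of the ZSZL model, so our counterexamples apply to theirs. Our positive results are proved for (1) only.

## 3 Estimation

The operator $\mathrm{Fuse}(z,\tau)$ cuts at the $\tau-1$ positions with the largest $|\nabla z_a|$ and replaces $z$ by its mean on each resulting block. The operator $\mathrm{Truncate}(z,\tau)$ keeps the $\tau$ entries of largest magnitude. Ties go to the smaller index.

**Algorithm 1** (ZSZL, specialized to (1)). One iteration performs the following for $k=1,\dots,r$. Let $\mathcal R_i$ be $\mathcal Y_i$ minus the current fit of the other components. Carry out steps 1 and 2 for $j=1,2,3$ in turn, and then step 3.

1. Compute the least squares update $z$ of factor $j$ from the latest values of the other two factors. For $j=1$, it is
$$
z_a=\frac{\sum_{i,a_2,a_3}\omega_{i,a,a_2,a_3}\,x_i\,\mathcal R_{i,a,a_2,a_3}\,\hat\beta_{k,2,a_2}\hat\beta_{k,3,a_3}}{\sum_{i,a_2,a_3}\omega_{i,a,a_2,a_3}\,\hat\beta_{k,2,a_2}^2\hat\beta_{k,3,a_3}^2}.\tag{2}
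$$
2. Set $\hat\beta_{k,j}$ to the normalization of $\mathrm{Truncate}\{\mathrm{Fuse}(z,\tau_{f_j}),\tau_{s_j}\}$.
3. Refit $\hat w_k$ by least squares.

ZSZL's version of (2) has an extra scalar factor, which does not affect the span of the output. Their fourth step changes nothing when there is one covariate.

We measure the error after $t$ iterations by
$$\theta^{(t)}=\max_{k,j}\sin\angle\big(\hat\beta^{(t)}_{k,j},\beta^*_{k,j}\big).$$
This is at most the Euclidean error used by ZSZL. After signs are aligned, the two agree within a factor $\sqrt2$.

## 4 Theory

### 4.1 Theory with $r=1$

We drop the index $k$ and define
$$
R=\frac{f^2\log d}{nps^2},\qquad \varepsilon=\frac{\sigma}{w^*}\sqrt{\frac{s\log d}{np}} .
$$
The quantity $\varepsilon$ is the statistical error in ZSZL's Theorem 1. Constants depend only on the mass parameter $\mu$ and, in Theorem 1, on $\gamma$. The constant $c_0>0$ is sufficiently small.

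**Assumption A.**

(i) Each $\beta_j^*\in\mathbb R^d$, $d\ge2$, has $f_j$ pieces and at most $s$ nonzero entries, and $\|\beta_j^*\|_\infty\le\mu/\sqrt s$.

(ii) The tuning parameters satisfy $f_j\le\tau_{f_j}\le f\le s\le\tau_{s_j}\le\min(2s,d)$.

(iii) $np\ge c_0^{-2}f\log(d)/s^2$.

Part (iii) allows $R$ to be as large as $c_0^2f$. Proposition 1 shows that it is enough for a corrected algorithm.

**Assumption B.** Let $\Delta^*$ be the smallest absolute jump among the true factors. Then $\varepsilon\sqrt f\le c_0\min(1,\sqrt s\,\Delta^*)$.

When $f/s$ is small, this follows from ZSZL's gap and sample size conditions, which are their Assumptions 3 and 5.

**Assumption C.** Each initial factor has at most $f$ pieces, at most $2s$ nonzero entries, and entries bounded by $\mu/\sqrt s$. Moreover, $\theta^{(0)}\le1/2$.

An initial value satisfying Assumption C may depend on the data. We begin with the lower bound.

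**Theorem 1.** *Fix $\gamma\in(0,1)$. There is $c_1>0$ such that the following holds for all large $s$. Let $d=s$, $f\le s^{1-\gamma}$ and $p\le1/2$, and suppose Assumption A(iii) holds. Let $L$ be an integer with $1\le L\le c_0R^{1/3}$.*

*There are factors with at most $f$ pieces, $\mu=2$, $f_3=1$ and $\sqrt s\,\Delta^*\ge c_12^{-L}/f$, and a nonrandom initial value satisfying Assumption C, with the following property. For any tuning allowed by Assumption A(ii) with $\tau_{f_3}=1$, and any noise allowed by Assumption B, with probability at least $1-1/s$,*
$$
\theta^{(0)}\le2^{-L}\qquad\text{and}\qquad\theta^{(t)}\ge c_1\quad\text{for every }t\ge L .
$$

*The bound on $\theta^{(t)}$ also holds for every initial value that is independent of the data, has $\hat\beta_3^{(0)}=\beta^*_3$, and satisfies*
$$
\|e_0\|\ge c_12^{-L},\qquad\sqrt s\,\|e_0\|_\infty\le\min\big(8c_1,\sqrt f\,\|e_0\|\big),\tag{3}
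$$
*where $e_0=\beta_2^*-\langle\beta_2^*,\hat\beta_2^{(0)}\rangle\hat\beta_2^{(0)}$.*

We make three remarks. First, the failure occurs with the true tuning parameters and with no noise. It does not need a specially chosen starting direction, since (3) only asks that the error be small, diffuse and at least of order $2^{-L}$.

Second, the result contradicts ZSZL's Theorem 1. Fix $0<\alpha<3/2$ and $1-\alpha/2<\phi<\min(1,2-\alpha)$. Take Gaussian errors and
$$n=2,\quad x_1=-x_2,\quad p=s^{-\alpha},\quad f=\lfloor s^\phi\rfloor,\quad L=\lceil\log_2s\rceil,\quad\sigma/w^*=s^{-5},\quad \hat w^{(0)}=w^*.$$
For large $s$, we have $\Delta^*\ge s^{-5/2}$, $\varepsilon\le s^{-7/2}$ and $\theta^{(0)}\le1/s$. Their Assumptions 1–5 all hold, and their bound tends to zero. The actual error stays above $c_1$.

Third, no basin of fixed radius exists whenever $R\to\infty$ and $nps^2/\log s\to\infty$. If Assumption A(iii) fails, apply the theorem with the largest number of pieces that it allows.

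The next theorem shows that the threshold has the right order, including the logarithm.

**Theorem 2.** *Suppose Assumptions A–C hold and $R\le c_0$. With probability at least $1-1/d$,*
$$\theta^{(t)}\le C\,(2^{-t}+\varepsilon)\qquad\text{for every }t.$$

Thus ZSZL's error rate for the factors is valid when $np\gtrsim f^2\log(d)/s^2$. For bounded $f$, this improves their requirement from $s^{-3/2}\log^4d$ to $s^{-2}\log d$. The two conditions cross at $f\asymp s^{1/4}\log^{3/2}d$.

The exponent in Theorem 1 is also optimal.

**Theorem 3.** *Suppose Assumptions A and C hold and $d=s$. With probability at least $1-1/s$,*
$$\sup_t\theta^{(t)}\le Cs^{5/2}\exp\big(CR^{1/3}\big)\,\big(\theta^{(0)}+\varepsilon\big).$$

Consider noiseless data in the setting of Theorem 1. Let $\rho^*$ be the largest initial radius that guarantees, with high probability, an error below $c_1$ at all times. Theorems 1 and 3 give
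$$
\log(1/\rho^*)\asymp\left(\frac{f^2\log s}{nps^2}\right)^{1/3}\qquad\text{whenever }R\ge\log^3s .
$$
For $1\ll R\ll\log^3s$, the factor $s^{5/2}$ leaves a gap between our bounds on $\rho^*$.

### 4.2 Theory with $r>1$

At higher rank, one component can supply the spurious jumps for another, and missing entries are no longer needed.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $g$ be even and $C/g\le\epsilon\le c$. There is a rank-two coefficient tensor in $\mathbb R^{8g\times8g\times4g}$ with weight ratio at most $C$. Its factors are orthogonal in each mode, have at most $4g+1$ pieces, and have entries at most $C/\sqrt g$ in magnitude.*

*Let $p=1$ and $\sigma=0$, let $n$ be arbitrary, and use the true sparsity levels and numbers of pieces as tuning parameters. There is a feasible initial value, with factor errors and relative weight errors at most $C\epsilon$, such that for every $t$,*
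$$
c\epsilon\le\theta^{(t)}\le C\epsilon,\qquad\sin\angle\big(\hat\beta_{1,1}^{(t+1)},\hat\beta_{1,1}^{(t)}\big)\ge c\epsilon .
$$

For small $\epsilon$, this example satisfies ZSZL's Assumptions 1 and 6–10, with incoherence parameter zero. Their Theorem 2 would give $\theta^{(t)}\to0$, whereas the iterates do not converge. Any valid basin at rank two therefore has worst-case radius $O(1/f)$, whatever the sample size.

### 4.3 Exact projection

Let Algorithm 2 be Algorithm 1 with Truncatefuse replaced by the Euclidean projection onto vectors with at most $\tau_{f_j}$ pieces and $\tau_{s_j}$ nonzero entries. On each of its pieces, this projection equals either zero or the mean of the input. Dynamic programming over the prefix length and the numbers of pieces and nonzero entries computes it in time $O(d^2sf)$. This use of dynamic programming is classical; see Bellman (1961) and Giryes et al. (2014, Section 4.2).

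**Proposition 1.** *Let $r=1$. Suppose Assumptions A and C hold and $\varepsilon\sqrt f\le c_0$. With probability at least $1-1/d$, Algorithm 2 satisfies $\theta^{(t)}\le2^{-t}\theta^{(0)}+C\varepsilon$ for every $t$.*

No gap condition is needed, and the requirement on $np$ is smaller by a factor of order $f$. In particular, Algorithm 2 converges on the instances of Theorem 1 from the same nonrandom initial value. The failure there is caused by the greedy choice of cuts.

# Supplementary Materials

## S.1 Preliminaries

Assumption A holds in every section except S.5. Put
$$
N=nps^2,\qquad\kappa=\sqrt{\log(d)/N},\qquad\eta=\kappa\sqrt f\le c_0,
$$
so that $\sqrt R=\kappa f$. Let $u_j=\sqrt s\,\beta_j^*$, $\Delta=\sqrt s\,\Delta^*$ and $|y|=\|y\|/\sqrt s$.

We represent the current iterate in mode $j$ by $v_j$, the orthogonal projection of $u_j$ onto its span. Then $|u_j-v_j|$ is the sine of the angle between the iterate and $u_j$. Call $v_j$ *admissible* if it has at most $f+1$ pieces and $2s$ nonzero entries, $\|v_j\|_\infty\le2\mu$, and $|v_j|^2\ge3/4$. Assumption C gives admissible initial values. Truncation splits at most one block, so the two counting conditions hold after every update.

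We describe mode 1, as the other modes are symmetric. For a $d\times d$ matrix $H$, let
$$
Z_a(H)=\frac1N\sum_{i,a_2,a_3}(\omega_{i,a,a_2,a_3}-p)H_{a_2a_3},\qquad
G_a(H)=\frac{s^{3/2}}{w^*N}\sum_{i,a_2,a_3}\omega_{i,a,a_2,a_3}\,x_i\,\mathcal E_{i,a,a_2,a_3}H_{a_2a_3}.
$$
Consider the matrix
$$
H_v=u_2v_2\circ u_3v_3-v_2^2\circ v_3^2=v_2(u_2-v_2)\circ u_3v_3+v_2^2\circ v_3(u_3-v_3).\tag{4}
$$
Its entries sum to zero, because $\langle u_j,v_j\rangle=\|v_j\|^2$. Hence (2) is proportional to $z=u_1+\xi$, where $\xi=\xi'+\xi''$ and
$$
\xi_a'=\frac{u_{1,a}Z_a(H_v)}{Q_a},\qquad\xi''_a=\frac{G_a(v_2\circ v_3)}{Q_a},\qquad Q_a=|v_2|^2|v_3|^2+Z_a(v_2^2\circ v_3^2).\tag{5}
$$

We use Bernstein's inequality in the following form (Tropp, 2012, Theorem 1.6). Let $X_k$ be independent centered $m_1\times m_2$ matrices of spectral norm at most $B$. Suppose $\sum\mathbb EX_kX_k^\top$ and $\sum\mathbb EX_k^\top X_k$ have norm at most $V$. Then $\|\sum X_k\|\le2\sqrt{Vx}+2Bx$ with probability at least $1-(m_1+m_2)e^{-x}$.

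In particular, for a fixed $H$ and an absolute constant $C$, with probability at least $1-d^{-10}$,
$$
\max_a|Z_a(H)|\le C\kappa\big(\|H\|_F/s+\kappa\|H\|_\infty\big).\tag{6}
$$

Let $\mathcal V$ be the set of vectors in $[-1,1]^d$ with at most $2f$ pieces and $3s$ nonzero entries.

**Lemma 1.** *With probability at least $1-d^{-2}$, in every mode and for all $y,y'\in\mathcal V$ and $S\subset[d]$:*

*(i) $\sum_{a\in S}|Z_a(y\circ y')|\le C\kappa\sqrt{|S|(|S|+f)}$. In particular, $|Z_a(y\circ y')|\le C\eta$.*

*(ii) $\sum_{a\in S}G_a(y\circ y')^2\le C\varepsilon^2(|S|+f)$.*

*(iii) $\sum_{a\in\operatorname{supp}u_1}Z_a(y\circ y')^2\le C\eta^2\min(\|y\|^2,\|y'\|^2)$.*

*Proof.* Every member of $\mathcal V$ is a convex combination of its $\{0,\pm1\}$-valued members, of which there are at most $(3d)^{2f}$. All left sides are convex in each of $y$ and $y'$.

For (i), fix two such members, a nonempty $S$, and a sign for each $a\in S$. The signed sum has $B=1/N$ and $V=9|S|/N$. Apply Bernstein's inequality with $x=C(|S|+f)\log d$ and take a union bound. The term $Bx$ is absorbed because $\eta\le1$.

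For (ii), condition on indicators satisfying (i). The variables $G_a(y\circ y')$ are then independent and sub-Gaussian with variance proxy at most $C\varepsilon^2/\log d$. Use a $1/2$-net of the unit sphere of $\mathbb R^S$ and the same union bound.

For (iii), fix a $\{0,\pm1\}$-valued $y'$ and one of the at most $(3d)^{2f}$ possible supports of $y$. The linear map $y\mapsto(Z_a(y\circ y'))_{a\in\operatorname{supp}u_1}$ is a random matrix with $B=1/N$ and $V=9/N$. Taking $x=Cf\log d$ bounds its norm by $C\eta$ for all these choices. Then exchange $y$ and $y'$. ∎

We work on this event from now on. For admissible iterates, $Q_a=|v_2|^2|v_3|^2+O(\eta)\in[1/2,2]$. After the third update, the fitted weight is proportional to $\sum_av_{3,a}Q_az_a$. This is positive when the iterates are admissible and $\|\xi\|_\infty$ is small, as it will be in every proof. So the algorithm is well defined.

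Write $\mathrm{Fuse}(z,\tau)=Pz$, where $P$ averages over the selected blocks. A jump of the true factor is *missed* if it is not a cut.

**Lemma 2.** *Let $u=u_j$, $\tau=\tau_{f_j}$ and $z=u+\xi$, and let $J$ be the set of missed jumps.*

*(i) $|\nabla u_a|\le4\|\xi\|_\infty$ for every $a\in J$.*

*(ii) $\|u-Pu\|_\infty\le\sum_{a\in J}|\nabla u_a|$. If $\xi=\xi'+\xi''$ and $\|\xi''\|_\infty\le\Delta/8$, this sum is at most $4\|\xi'\|_{(4f)}$.*

*(iii) $u-Pu=\sum_{a\in J}\pm\nabla u_a\,\varphi_a$, where $\varphi_a=1_I-(|I|/|I'|)1_{I'}$. Here $I'$ is the block containing position $a$, and $I$ is the shorter of the two parts into which $a$ divides it.*

*(iv) Suppose $d=s$, $|Pu|\ge3/4$ and $\|\xi\|_\infty\le1/4$. The projection of $u$ onto the span of $Pz$ is $Pu+y$, where $y$ is constant on blocks and $\|y\|_\infty\le C\|\xi\|_\infty$.*

*Proof.* There are at least as many cuts as jumps. So we can match each $a\in J$ with a distinct cut $a'$ that is not a jump. From $|\nabla z_a|\le|\nabla z_{a'}|$, we get
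$$|\nabla u_a|\le|\nabla\xi_a|+|\nabla\xi_{a'}|,$$
which gives (i).

The first claim of (ii) bounds the range of $u$ on each block. For the second, $\xi''$ contributes at most $\Delta/2\le|\nabla u_a|/2$ to the display. Hence $|\nabla u_a|\le2|\nabla\xi'_a|+2|\nabla\xi'_{a'}|$. Summing over $J$ involves at most $4f$ coordinates, each at most twice.

For (iii), write $u$ as a constant plus $\sum_a\nabla u_a1_{(a,d]}$, and subtract block means.

For (iv), we have $\langle u,Pz\rangle=\|Pz\|^2-\langle P\xi,Pz\rangle$. So the projection is $\lambda Pz$ with $|\lambda-1|\le|P\xi|/|Pz|\le2\|\xi\|_\infty$. ∎

When $d=s$, we also apply (6) to $y1_I\circ u_3^2$ for all intervals $I$, for $y\in\{\mathbf 1,u_2\}$, and for all permutations of the modes. The resulting bound holds simultaneously for all $\varphi=1_I-(|I|/|I'|)1_{I'}$ with $I\subset I'$:
$$
\max_a|Z_a(y\varphi\circ u_3^2)|\le C\kappa\big(\sqrt{|I|/s}+\kappa\big).\tag{7}
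$$

## S.2 Proof of Theorem 1

Let $K\ge1$ be the constant of Lemma 3 below, which depends only on $\gamma$. Put $b=1/(72K)$ and $c_1=b/16$. We then take $c_0$ small and $s$ large. Since $R=f\eta^2$, we have $1\le L\le c_0f^{1/3}$.

**The factors.** Let $g=\lfloor f/(2L)\rfloor\ge f/(4L)$. For $l\in[L]$, set
$$
E_l=b\,2^{-l}/4,\qquad m_l=\big\lceil s(2^{-l}+1/L)/10\big\rceil,\qquad\Gamma_l=E_l\sqrt{s/m_l}.
$$
*Staircase* $l$ consists of two *terraces*, each of $m_l$ equal entries. They are joined by $g$ jumps of size $\Gamma_l/g$ at consecutive positions. The lower terrace has height $b$ for odd $l$ and $3b$ for even $l$. Using $m_l\le2m_{l+1}$ and $L^{3/2}\le c_0^{3/2}\kappa f$, we obtain
$$
\Gamma_l\le\min\big(b,\sqrt{10L}\,E_l\big),\qquad\Gamma_{l+1}\le\Gamma_l/\sqrt2,\qquad\Gamma_l/g\le c_0\kappa E_l.\tag{8}
$$

The staircases together occupy at most $2s/5+2L+f\le s/2$ coordinates. Place them consecutively, and fill the remaining coordinates with one constant *plateau*. Choose its height in $[1,\sqrt2]$ so that the resulting vector $u$ has $|u|=1$.

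Set $u_1=u_2=u$ and $u_3=\mathbf 1$. The vector $u$ has $L(g+1)+1\le f$ pieces. The jumps separating the staircases and the plateau are at least $b$. Therefore
$$c_12^{-L}/f\le\Delta=\Gamma_L/g\le c_0\kappa E_L.$$

Let $\bar u_l\in[b,4b]$ be the mean of staircase $l$. Let $y_l$ equal $u-\bar u_l$ on that staircase and zero elsewhere. Since $g\le m_l$,
$$E_l/2\le|y_l|\le E_l,\qquad\|y_l\|_\infty=\Gamma_l/2.$$
The initial value $(u,\,u-y_L,\,\mathbf 1)$ satisfies Assumption C and (3), and it has $\theta^{(0)}\le2^{-L}$. It therefore suffices to treat any fixed initial value satisfying (3). Write $v^{(0)}$ for its second factor.

**Fluctuations in fixed directions.** Abbreviate $Z_a(h)=Z_a(h\circ\mathbf 1)$. For nonempty $F\subset[L]$, define
$$
h_0=v^{(0)}(u-v^{(0)}),\qquad h_F=\sum_{l\in F}\bar u_ly_l,\qquad E_F=\max_{l\in F}E_l .
$$
Let $\mathcal H$ be the family of these at most $2^L$ vectors. By (3), the entries of $v^{(0)}$ lie in $[b/2,2]$. Hence
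$$
bE_L/8\le|h_0|\le b,\qquad bE_F/2\le|h_F|\le\sum_{l\in F}|\bar u_ly_l|\le8bE_F\le b.\tag{9}
$$
Moreover, $\|h_0\|_\infty\le(4/b)\sqrt f\,|h_0|$ and $\|h_F\|_\infty\le4\sqrt{10L}\,|h_F|$. Thus $\kappa\|h\|_\infty\le|h|$ for all $h\in\mathcal H$. Put
$$\nu(h)=\sqrt\gamma\,\kappa|h|/12.$$

**Lemma 3.** *There is $K=K(\gamma)$ such that, with probability at least $1-s^{-2}$, the following holds in modes 1 and 2 for all $h\in\mathcal H$. We have $\max_a|Z_a(h)|\le K\nu(h)$, and $|Z_{a+1}(h)-Z_a(h)|\ge2\nu(h)$ at $f$ or more positions inside the plateau.*

*Proof.* Apply (6) to $h_0$ and to each $\bar u_ly_l$. By (9), $\sum_{l\in F}|\bar u_ly_l|\le16|h_F|$. This gives the first claim, with $K$ independent of $b$.

For the second claim, let $k=\lfloor\gamma\log(s)/7\rfloor$. Split the third mode into $k$ groups, each of size at least $s/(2k)$. Then $Z_{a+1}(h)-Z_a(h)=S_1+\dots+S_k$, where the $S_m$ are independent and symmetric. Since $p\le1/2$, their variances satisfy $V_m\ge|h|^2/(2kN)$.

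Each independent summand of $S_m$ has square at most $\|h\|_\infty^2/N^2\le|h|^2/(N\log s)\le V_m$. Hence $\mathbb ES_m^4\le4V_m^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(S_m\ge\sqrt{V_m/2})\ge1/32$. So with probability at least $32^{-k}\ge s^{-\gamma/2}$,
$$Z_{a+1}(h)-Z_a(h)\ge\tfrac12|h|\sqrt{k/N}\ge2\nu(h).$$

The plateau contains at least $s/5$ disjoint adjacent pairs, and their events are independent. By Chernoff's bound, fewer than $f$ of them occur with probability at most $\exp(-s^{1-\gamma/2}/40)$. A union bound over $|\mathcal H|\le2^f$ vectors and two modes finishes the proof. ∎

**The induction.** Truncation has no effect, since $d=s$. The third factor remains $\mathbf 1$, since its update has $\|\xi\|_\infty<1$ and $\tau_{f_3}=1$. We may therefore follow only the alternating updates of modes 1 and 2. In these, $H_v=v(u-v)\circ\mathbf 1$, where $v$ is the previous iterate.

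Say that an update is *driven by* $h\in\mathcal H$ if, for some $\bar Q\in[1/2,1]$,
$$
\max_a\big|\xi_a-u_aZ_a(h)/\bar Q\big|\le b\,\nu(h).\tag{10}
$$

The first update is driven by $h_0$. Indeed, $v^{(0)}$ is fixed. So (6) and a sub-Gaussian tail bound give $Q_a=|v^{(0)}|^2+O(\kappa)$ and $\|\xi''\|_\infty\le C\varepsilon$, with probability at least $1-s^{-2}$. The left side of (10) is then at most $C\kappa\nu(h_0)+Cc_0\kappa E_L$. By (9), this is at most $b\nu(h_0)$.

All the events used so far hold together with probability at least $1-1/s$. The rest of the argument is deterministic.

Suppose an update is driven by $h$, and write $\nu=\nu(h)$. Let $l$ be the smallest index with $|h|\ge bE_l/8$, which exists by (9). Let $F$ be the set of staircases that receive no interior cut. We claim that
$$
F\supset\{\max(l-1,1),\dots,L\},\quad\text{and the next update is driven by }h_F.\tag{11}
$$

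*Step 1: locating the cuts.* By Lemma 3 and (10), at least $f$ plateau positions have $|\nabla z_a|\ge\nu$. There are fewer than $f$ cuts, so no position with $|\nabla z_a|<\nu$ is cut.

On the staircases, $|\xi_a|\le(8K+1)b\nu\le\nu/8$. Consequently, no terrace has an interior cut, and every staircase whose jumps are at most $\nu/2$ belongs to $F$. By (8), staircases of index at least $l-1$ have jumps at most $2c_0\kappa E_l\le\nu/2$. This proves the first part of (11).

Next, $\|\xi\|_\infty\le3K\nu$. By Lemma 2(i), every missed jump is at most $12K\nu<b$. So all boundaries between staircases and the plateau are cut, and each staircase in $F$ is exactly one block.

Finally, $\nu\le C\kappa E_F$. If $l>1$, this follows from $|h|<bE_{l-1}/8$. If $l=1$, it follows from $|h|\le b$ and $E_F=E_1$.

*Step 2: partly merged staircases.* Consider a staircase $l'\notin F$ that contains a missed jump. Its jump size lies in $(\nu/2,12K\nu]$. By (8), there are at most $k_0=\lceil2\log_2(24K)\rceil$ such staircases, and $\min(l'+k_0,L)\in F$. Thus $E_{l'}\le2^{k_0}E_F$. The missed jumps outside $F$ therefore have total size at most $C\sqrt L\,E_F$.

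Each of these jumps is within distance $g$ of a cut, because its staircase is cut and its terraces are not. The vector $Pu$ is constant on the support of each $\varphi_a$. Lemma 2(iii) and (7) now give
$$
\max_a\big|Z_a\{(Pu)(u-Pu)\}-Z_a(h_F)\big|\le C\sqrt L\,E_F\,\kappa\big(\sqrt{g/s}+\kappa\big)\le C\kappa E_F\big(\sqrt{f/s}+\eta\big).
$$

*Step 3: the next update.* By Lemma 2(iv), the new iterate is $v=Pu+y$ with $\|y\|_\infty\le C\nu$. It is admissible, and
$$v(u-v)=(Pu)(u-Pu)+y(u-2Pu-y).$$
By Lemma 1(i), the last term contributes at most $C\eta\nu\le C\eta\kappa E_F$ to each $Z_a$. Also $Q_a=|v|^2+O(\eta)$. The new noise term is at most $C\varepsilon\sqrt f\le Cc_0\kappa E_L$.

With $\bar Q=|v|^2$, the left side of (10) for the next update and $h_F$ is therefore at most
$$C\big(c_0+\sqrt{f/s}\big)\kappa E_F\le b\,\nu(h_F).$$
This proves (11).

By (9) and (11), the smallest index in $F$ decreases at every update until it equals 1, and it then stays there. From the $L$th update onward, the iterate is constant on staircase 1. Hence $|u-v|\ge|y_1|\ge E_1/2=c_1$. ∎

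## S.3 Proof of Theorem 2

Suppose the current iterates are admissible, and let $e=\max_j\|v_j-u_j\|_\infty\le3\mu$. By (4), (5) and Lemma 1,
$$
\|\xi'\|_\infty\le C\eta e,\qquad\|\xi'\|_{(4f)}\le C\sqrt R\,e,\qquad\|\xi''\|_\infty\le C\varepsilon\sqrt f\le\Delta/8 .
$$
Lemma 2(ii) gives $\|Pz-u_1\|_\infty\le C(\sqrt R\,e+\varepsilon\sqrt f)$.

Truncation at most doubles this error. Indeed, if it deletes a coordinate in the true support, it keeps a coordinate outside the support of at least the same magnitude. Let $x$ be the truncated vector. Then $v_1=\lambda x$ with $|\lambda-1|\le|x-u_1|/|x|\le C\|x-u_1\|_\infty$.

For small $c_0$, the new iterate is therefore admissible, and
$$\|v_1-u_1\|_\infty\le\max\big(e/2,\;C_1\varepsilon\sqrt f\big)$$
for a constant $C_1$. By induction, every update in iteration $t\ge1$ starts with $e\le\max(6\mu2^{-t},C_1\varepsilon\sqrt f)$. There are two cases.

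If $e>C_1\varepsilon\sqrt f$, then $e\le6\mu2^{-t}$. The new iterate has $|v_1-u_1|\le\sqrt3\,e/2\le C2^{-t}$.

If $e\le C_1\varepsilon\sqrt f$, then $\|\xi'\|_\infty\le CC_1\sqrt R\,\varepsilon\le\varepsilon$. So $4\|\xi\|_\infty<\Delta$, and no jump is missed. Thus $Pz-u_1=P\xi$.

In this second case, Lemma 1(ii) shows that $\xi$ has norm at most $C\varepsilon\sqrt s$ on every set of at most $3s$ coordinates. The same holds for $P\xi$, because $P$ is an average of permutation matrices. Let $S$ be the union of the supports of $x$ and $u_1$. Since $x$ is a best $\tau_{s_1}$-sparse approximation to $Pz$,
$$\|x-u_1\|\le2\|(P\xi)_S\|\le C\varepsilon\sqrt s.$$
Hence $|v_1-u_1|\le|x-u_1|\le C\varepsilon$. ∎

## S.4 Proof of Theorem 3

Fix a threshold $h>0$. For a jump $a$ of $u_j$, let $s\rho_a(h)$ be its distance to the nearest point that is $0$, $s$, or a jump of $u_j$ of size greater than $h$. Define
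$$
\Phi(h)=\sum_{j=1}^3\ \sum_{a:\,0<|\nabla u_{j,a}|\le h}|\nabla u_{j,a}|\sqrt{\rho_a(h)} .
$$
This quantity bounds the feedback caused by missing jumps of size at most $h$. The next lemma says that it cannot be large at many consecutive scales. Its exponent $3/2$ is the source of the cube root.

**Lemma 4.** *For every $h_0>0$ and integer $L\ge1$, some $h\in[h_0,2^Lh_0]$ satisfies $\Phi(h)\le CfL^{-3/2}h$.*

*Proof.* Consider one mode, and let $h_k=2^kh_0$ for $k\in\mathbb Z$. Class $k$ consists of the jumps with size in $(h_{k-1},h_k]$. Let $g_k$ be its cardinality. Let $r_k$ be the largest $\rho_a(h_k)$ in the class, or zero if the class is empty.

From a jump of class $l\le k$, move repeatedly to the nearest jump of higher class or endpoint. This shows $\rho_a(h_k)\le r_l+\dots+r_k$. The contribution of the mode to $\Phi(h_k)/h_k$ is thus at most
$$
\sum_{l\le k}2^{l-k}g_l\sum_{i=l}^k\sqrt{r_i}\le X_kY_k,\qquad X_k=\sum_{l\le k}2^{(l-k)/2}g_l,\quad Y_k=\sum_{i\le k}2^{(i-k)/2}\sqrt{r_i}.
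$$
Since $\sum_lg_l\le f$, we have $\sum_{k=1}^LX_k\le4f$.

Suppose $m$ classes have $r_i\ge x>0$. Their maximizing positions are at least $xs$ from each other and from the endpoints, so $mx\le1$. Hence the $m$th largest $r_i$ is at most $1/m$, and any $L$ of the numbers $\sqrt{r_i}$ sum to at most $2\sqrt L$. It follows that $\sum_{k=1}^LY_k\le8\sqrt L$.

Sum these two bounds over the three modes. By Markov's inequality, some $k\in[L]$ has $X_k\le36f/L$ and $Y_k\le72/\sqrt L$ in every mode. ∎

We may assume $\theta^{(0)}+\varepsilon>0$, since otherwise the truth is a fixed point. For a large constant $C'$, apply Lemma 4 with
$$h_0=C'\sqrt s\,(\theta^{(0)}+\varepsilon),\qquad L=\lceil C'R^{1/3}\rceil.$$
If $f^2h>c_0$, the asserted bound exceeds 1 for a suitable $C$. So assume $f^2h\le c_0$.

We prove by induction that $v_j=P_ju_j+y_j$, where:

- $P_j$ is a block averaging operator that misses only jumps of size at most $h$;
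- $\|y_j\|_\infty\le C_2h$, where $C_2\ge1$ is the constant in Lemma 2(iv);
- $u_jy_j$ has at most $2f$ pieces.

Initially this holds with $P_j$ the identity, because $\|v_j-u_j\|_\infty\le\sqrt s\,\theta^{(0)}\le h$.

The hypothesis gives $\|v_j-u_j\|_\infty\le Cfh$, so the iterates are admissible. By (4),
$$
H_v=u_2(u_2-v_2)\circ u_3^2+u_2^2\circ u_3(u_3-v_3)+H',\qquad\|H'\|_\infty\le Cf^2h^2 .
$$
The remainder satisfies $|Z_a(H')|\le\{2+Z_a(\mathbf 1\circ\mathbf 1)\}\|H'\|_\infty\le Cf^2h^2$.

In the first two terms, substitute $u_j-v_j=(u_j-P_ju_j)-y_j$. By Lemma 2(iii) and (7), the first part contributes at most $C\kappa\Phi(h)+C\kappa^2fh$. By Lemma 1(i), the second contributes at most $C\eta h$. Altogether,
$$
\|\xi\|_\infty\le C\big(\sqrt R\,L^{-3/2}+\eta+f^2h\big)h+C\varepsilon\sqrt f\le h/4
$$
for large $C'$ and small $c_0$. Parts (i) and (iv) of Lemma 2 restore the hypothesis.

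Thus $\theta^{(t)}\le Cfh\le Cf2^Lh_0$ for every $t$, which proves the theorem. ∎

## S.5 Proof of Theorem 4

In this section, inner products are divided by $g$.

**The tensor.** Let $e=(-1,1,\dots,-1,1)\in\mathbb R^g$. Let $y\in\mathbb R^g$ be the increasing arithmetic progression with mean zero and $\langle y,y\rangle=1$. Its jumps equal $\sqrt{12/(g^2-1)}$, and its end values have magnitude in $[1,\sqrt3]$. Let $y'\in\mathbb R^{4g}$ repeat each entry of $y$ four times.

In modes 1 and 2, let $q_1,\dots,q_5\in\mathbb R^{8g}$ be supported on five consecutive segments, where they equal $e,y,y,y',e$ respectively. They are orthogonal. Their squared lengths are 1, except that $\langle q_4,q_4\rangle=4$. In mode 3, omit the fourth segment and set $q_4=0$.

The coefficient tensor is $a_1\circ a_2\circ a_3+a_1'\circ a_2'\circ a_3'$, where
$$
a_j=q_1+q_3+\epsilon q_2+(\epsilon+\lambda_j\epsilon^2)q_4,\qquad a_j'=q_5+q_2+\chi_jq_4-\zeta_jq_3 .
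$$
We take $(\chi_1,\lambda_1)=(2,-3/8)$ and $(\chi_2,\lambda_2)=(1/2,1/2)$. We choose $\zeta_j$ so that $\langle a_j,a_j'\rangle=0$, which gives $(\zeta_1,\zeta_2,\zeta_3)=(9,3,1)\epsilon+O(\epsilon^2)$.

Each factor vanishes on exactly one segment, of length $g$. The true numbers of pieces are $4g+1$, $4g+1$ and $3g+1$.

**The invariant.** Below, a vector remainder lies in the span of the $q_i$, and its order refers to its coefficients. We show that suitably scaled iterates always satisfy
$$
\hat a_j'=q_5+q_2+\chi_jq_4+O(\epsilon^2),\qquad
\hat a_j=q_1+q_3+O(\epsilon^2)+\begin{cases}\epsilon q_4&\text{in state A},\\ \epsilon q_2&\text{in state B},\end{cases}\tag{12}
$$
with both fitted weights within $\epsilon$ of 1. Mode 3 is always in state A. We start with all modes in state A, zero remainders and unit weights. This initial value is feasible.

Define $\pi_j,\hat\pi_j,\pi_j'$ as the leading coefficients in
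$$\langle a_j',\hat a_j\rangle=\pi_j\epsilon+O(\epsilon^2),\qquad\langle\hat a_j',\hat a_j\rangle=\hat\pi_j\epsilon+O(\epsilon^2),\qquad\langle a_j,\hat a_j'\rangle=\pi_j'\epsilon+O(\epsilon^2).$$
Under (12), their values are as follows.

| Mode | $(\pi_j,\hat\pi_j)$ in state A | $(\pi_j,\hat\pi_j)$ in state B | $\pi_j'$ |
|---|---|---|---|
| 1 | $(-1,8)$ | $(-8,1)$ | $9$ |
| 2 | $(-1,2)$ | $(-2,1)$ | $3$ |
| 3 | $(-1,0)$ | not used | $1$ |

With complete noiseless data, (2) is proportional to a contraction of the residual tensor. Divide this contraction by $\prod_{i\ne j}\langle a_i,\hat a_i\rangle=4+O(\epsilon^2)$. The update of the first component becomes
$$
z=a_j+T_j\epsilon^2a_j'+O(\epsilon^3),\qquad T_j=\tfrac14\Big(\prod_{i\ne j}\pi_i-\prod_{i\ne j}\hat\pi_i\Big).\tag{13}
$$
Likewise, the update of the second component is
$$z=a_j'+T_j'\epsilon^2a_j+O(\epsilon^3),\tag{14}$$
where $T_j'$ is a fixed positive multiple of $\prod_{i\ne j}\pi_i'-\prod_{i\ne j}\hat\pi_i$.

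**The action of Fuse.** Suppose the relevant $T_j$ or $T_j'$ is nonzero. The coefficients of $q_1,\dots,q_5$ have exact orders $(1,\epsilon,1,\epsilon,\epsilon^2)$ in (13) and $(\epsilon^2,1,\epsilon,1,1)$ in (14). The fourth is omitted in mode 3.

Adjacent segments have coefficients of different orders, except for the last two in (14), whose adjacent end values have opposite signs. So all jumps between segments are at least $c\epsilon$. The jumps inside the two alternating segments are at least $c\epsilon^2$. Among the progression segments, the one with the smallest absolute coefficient has jumps of size $O(\epsilon/g)$. Since $g\epsilon\ge C$, these are the smallest jumps of $z$.

The vector $z$ has exactly $g-1$ more jumps than Fuse may keep. So Fuse averages precisely that segment, which sets its coefficient to zero. At least $g$ entries then vanish, and Truncate changes nothing.

**The oscillation.** In (13) for $j=1,2$, the coefficient of $q_4$ minus that of $q_2$ is
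$$\{\lambda_j+(\chi_j-1)T_j\}\epsilon^2+O(\epsilon^3).$$
If the braces are positive, $q_2$ is deleted and the new state is A. If they are negative, $q_4$ is deleted and the new state is B.

| Updated mode $j$ | State of the other mode | $T_j$ | $\lambda_j+(\chi_j-1)T_j$ | New state |
|---|---|---|---|---|
| 1 | A | $1/4$ | $-1/8$ | B |
| 1 | B | $1/2$ | $1/8$ | A |
| 2 | A | $1/4$ | $3/8$ | A |
| 2 | B | $2$ | $-1/2$ | B |

Mode 1 takes the state opposite to mode 2, and mode 2 then copies mode 1. So their common state changes in every iteration.

In mode 3, $T_3=-15/4$ or $15/4$, and $q_2$ is deleted. For the second component, $\prod_{i\ne j}\pi_i'-\prod_{i\ne j}\hat\pi_i$ equals $3$ in mode 1, $9$ in mode 2, and $11$ or $26$ in mode 3. These values are nonzero, so $q_3$ is deleted each time. Every update thus preserves the form (12).

It remains to check that the remainders do not accumulate. Suppose those in (12) are at most $M\epsilon^2$. By (13) and (14), the new ones are at most $C_0\epsilon^2+O_M(\epsilon^3)$, where $C_0$ does not depend on $M$. Each refitted weight is $1+O_M(\epsilon^2)$. Taking $M=2C_0$ and $\epsilon$ small closes the induction.

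Finally, $\hat a_1$ differs from $a_1$ by $\epsilon q_2$ or $\epsilon q_4$, up to $O(\epsilon^2)$. Its successive values differ by $\pm\epsilon(q_2-q_4)+O(\epsilon^2)$. These directions are orthogonal to $q_1+q_3$, which gives both lower bounds on the angles. The upper bound follows from (12). ∎

## S.6 Proof of Proposition 1

Suppose the iterates are admissible, and let $\theta=\max_j|u_j-v_j|$. Let $x$ be the projection of $z$, and let $S$ be the union of the supports of $x$ and $u_1$. Since $u_1$ is feasible, $\|x-u_1\|\le2\|\xi_S\|$.

By (4), (5) and Lemma 1(iii), $|\xi'|\le C\eta\theta$. By Lemma 1(ii), $|\xi''_S|\le C\varepsilon$. The new iterate therefore satisfies
$$|v_1-u_1|\le|x-u_1|\le C\eta\theta+C\varepsilon\le\max(\theta/2,C'\varepsilon).$$

Moreover, $\|x\|_\infty\le\|z\|_\infty\le\mu+C\eta+C\varepsilon\sqrt f$, and $v_1=\lambda x$ with $|\lambda-1|\le Cc_0$. So $v_1$ is admissible, and induction over the updates completes the proof. ∎
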